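# Exact Asymptotic Minimax Risk of Low Rank Multivariate Linear Models with Sparse Columns and Diverging Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how accurately a $p\times q$ regression coefficient matrix can be estimated when its rank is at most $r$ and each column has at most $s$ nonzero entries, in positions which may differ between columns. For Gaussian errors of known variance $\sigma^2$ and an orthogonal design, we find the minimax squared Frobenius risk up to a factor $1+o(1)$ whenever $r\to\infty$ and $p/s\to\infty$. When $r\le s$, it is $(\sigma^2r/n)\max\{2s\log(p/s),\,q\}$, so the cost of selecting covariates and the cost of fitting responses do not add. A one dimensional maximisation gives the risk for every other ratio $r/s$. The risk can be attained without knowing $r$ or $s$, although we claim no fast algorithm. If also $s\to\infty$, the lower bound persists under arbitrarily strong signals. We show that the formula can fail for fixed $r$. Finally, we give examples on which global minimisation of the criterion of Zou, Ke and Zhang (2021) gains nothing in rate from sparsity.

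**KEY WORDS**: Exact constant, least favourable configuration, low rank, minimax lower bound, multivariate linear models, sparsity.

**SHORT TITLE**: Exact minimax risk of LRMLM.

# 1 Introduction

When many responses are regressed on the same covariates, two assumptions often make the problem manageable: each response depends on few covariates, and the coefficient vectors span a space of low dimension. The first helps each regression separately, while the second lets the regressions share information. It is natural to ask what the two are worth together.

Zou, Ke and Zhang (2021) study such low rank high dimensional multivariate linear models (LRMLM). They write every column of the $p\times q$ coefficient matrix as a combination of $r$ selected columns, which leaves $r(p+q-r)$ parameters, and they penalise the selected columns. When every column is $s$-sparse, they show under identifiability and growth conditions that a local minimiser has squared error $O_p\{r(s+q)\log p/n\}$. One term of this bound pays for $r$ sparse columns, and the other for the coefficients of the remaining responses.

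Related results are mostly stated up to constant or logarithmic factors. Bunea et al. (2012), Yang et al. (2016) and Ma et al. (2020) study low rank matrices with few nonzero rows. Klopp and Tsybakov (2015) allow a different support for each vector but impose no rank constraint. Klopp et al. (2019) treat products of sparse factors. Exact constants are known for one sparse vector (Donoho et al., 1992; Johnstone, 2019) and, without sparsity, for singular value thresholding (Donoho and Gavish, 2014). None of these results determines the constant for the class considered here.

In this paper, we find that constant for Gaussian errors of known variance and an orthogonal design, assuming $r\to\infty$ and $p/s\to\infty$. Counting parameters suggests that the two costs above should add. When $r\le s$, they do not: the minimax risk is asymptotic to

$$\frac{\sigma^2r}{n}\max\{2s\log(p/s),\ q\}. \tag{1.1}$$

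Up to $q=2s\log(p/s)$, estimating all $q$ regressions is, to first order, no harder than estimating $r$ of them. Beyond that point, it is no harder than fitting $q$ regressions on $r$ known covariates. A bound up to constants cannot detect this, since it does not distinguish a maximum from a sum. When $r/s\to\infty$, the two costs do add.

One formula covers both cases and all those between them. It says that the hardest matrices, asymptotically, are those which vanish outside $k$ known rows and $r-k$ known columns, for a suitable $k$. Their low rank is forced by their zeros. The main work is to show that no other way of having low rank is harder.

Section 2 describes the models, and Section 3 gives the lower bound construction and outlines the estimator which matches it. Section 4 states the results and compares them with those of Zou et al. (2021). Proofs are in the Appendix.

# 2 The low rank models with sparse columns

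We observe

$$\mathbf Y=\mathbf X\mathbf A+\mathbf E, \tag{2.1}$$

where $\mathbf X$ is a fixed $n\times p$ matrix. A vector is $s$-sparse if it has at most $s$ nonzero entries. For $1\le r\le\min(p,q)$ and $1\le s<p$, let

$$\mathcal A=\{\mathbf A\in\mathbb R^{p\times q}:\ \operatorname{rank}(\mathbf A)\le r,\ \text{every column of }\mathbf A\text{ is }s\text{-sparse}\}.$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The quantity of interest is

$$R_{\mathbf X}=\inf_{\hat{\mathbf A}}\sup_{\mathbf A\in\mathcal A}\mathbb E\|\hat{\mathbf A}-\mathbf A\|^2 .$$

For a subset $\Theta$ of a Euclidean space, let $\mathcal R(\Theta)$ be the minimax squared error for estimating $\mu\in\Theta$ from $\mu+z$, where $z$ is standard Gaussian. Put $R=\mathcal R(\mathcal A)$. Let $\rho(m,s)$ be $\mathcal R$ of the set of $s$-sparse vectors in $\mathbb R^m$, with $\rho(0,s)=0$.

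For a scalar rule $\eta$ and $z\sim N(0,1)$, put $a_\eta=\mathbb E\eta(z)^2$ and $b_\eta=\sup_\mu\mathbb E\{\eta(\mu+z)-\mu\}^2$. The classical minimax function of a sparse normal mean is

$$M(\alpha)=\inf_{\eta:\,b_\eta<\infty}\{(1-\alpha)a_\eta+\alpha b_\eta\},\qquad 0\le\alpha\le1 .$$

It is continuous, concave and nondecreasing, with $M(0)=0$ and $M(1)=1$. Throughout, $\sim$ between two quantities means that their ratio tends to one. We use the following known facts (Donoho et al., 1992; Johnstone, 2019, Chapters 8 and 13):

$$\begin{aligned}
&M(\alpha)\sim2\alpha\log(1/\alpha)&&\text{as }\alpha\to0,\\
&\rho(m,s)\sim2s\log(m/s)&&\text{if }m/s\to\infty,\\
&\rho(m,s)\sim mM(\alpha)&&\text{if }m\to\infty,\ s/m\to\alpha\in(0,1].
\end{aligned} \tag{2.2}$$

Let $\varphi(k,s)=kM\{\min(1,s/k)\}$ and $\varphi(0,s)=0$. Then $\varphi$ is nondecreasing in $k$, and $\min(k,s)\le\varphi(k,s)\le k$. Finally, define

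$$\Psi=\max_{k=0,\dots,r}\big\{2(r-k)s\log(p/s)+(q-r)\varphi(k,s)\big\}. \tag{2.3}$$

# 3 Lower bound and estimation procedure

## 3.1 Least favourable configurations

Let $\mathcal C_k(s)$ consist of the $p\times q$ matrices with $s$-sparse columns whose $(i,j)$th entry is zero unless $i\le k$ or $k<j\le r$. Their nonzero entries are covered by $k$ rows and $r-k$ columns, so $\mathcal C_k(s)\subset\mathcal A$. In such a model, $r-k$ responses choose their covariates freely, and the others choose among $k$ fixed covariates.

The set $\mathcal C_k(s)$ is a Cartesian product over columns, and minimax risks add over products. Therefore

$$R\ge\max_{0\le k\le r}\{(r-k)\rho(p,s)+(q-r+k)\rho(k,s)\}. \tag{3.1}$$

Each unit of rank is spent on either a freely chosen column or a shared row.

## 3.2 Estimation method

### 3.2.1 When $r=O(s)$

Fix a small $\theta>0$. Call a row of $\mathbf A$ heavy if it has more than $\theta q$ nonzero entries, and light otherwise. There are at most $s/\theta$ heavy rows, so the cost of locating them is negligible when $r\to\infty$.

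Suppose the light rows have rank $r-k$. They have a sparse row basis and a sparse column basis, and their main cost is that of finding the supports of $r-k$ columns. After subtracting combinations of light rows, the heavy rows have rank at most $k$. We can then place each column of the heavy block near a known affine subspace of dimension $k$, and shrink its coordinates according to their leverages. The two blocks give the two terms in (2.3).

### 3.2.2 When $r/s\to\infty$

Here the cost of finding the support dominates. We count the possible supports of matrices in $\mathcal A$ and combine the corresponding coordinate models.

In both cases, models are combined through the minimax theorem. The procedure shows that (3.1) is asymptotically sharp, but it is not a polynomial time algorithm.

# 4 Asymptotic properties

All of $p,q,r,s,\sigma,\underline\kappa$ and $\bar\kappa$ may depend on $n$. We use the following conditions.

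**Condition 1** *The eigenvalues of $n^{-1}\mathbf X^\top\mathbf X$ lie in $[\underline\kappa,\bar\kappa]$, where $\underline\kappa>0$.*

**Condition 2** *The entries of $\mathbf E$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.*

**Condition 3** *$r\to\infty$ and $p/s\to\infty$.*

**Remark 1** We do not impose the boundedness and growth assumptions of Zou et al. (2021), or their Condition 5. For every set of $r$ linearly dependent columns, that condition requires a positive separation from all bases of the column space of $\mathbf A$. Any such set is a limit of bases, so the condition forces every $r$ columns to be independent. A nonzero row then has at most $r-1$ zeros, and $\mathbf A$ has at most $qs/(q-r+1)$ nonzero rows. This is the jointly sparse setting of Bunea et al. (2012). Our lower bounds concern guarantees which allow the supports to differ freely.

**Theorem 1** *Under Condition 3,*

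$$R\sim\Psi\sim\max_{0\le k\le r}\mathcal R\{\mathcal C_k(s)\}. \tag{4.1}$$

*Under Conditions 1-3,*

$$\{1-o(1)\}\frac{\sigma^2\Psi}{n\bar\kappa}\le R_{\mathbf X}\le\{1+o(1)\}\frac{\sigma^2\Psi}{n\underline\kappa}. \tag{4.2}$$

The bounds in (4.2) agree whenever $\bar\kappa/\underline\kappa\to1$, in particular for orthogonal designs. The maximum in (2.3) is explicit in the main cases.

**Corollary 1** *Suppose Condition 3 holds.*

*(i) If $r\le s$, then $R\sim r\max\{2s\log(p/s),\,q\}$.*

*(ii) If $r/s\to\infty$, then $R\sim2rs\log(p/s)+2(q-r)s\log(r/s)$.*

*(iii) If $q-r\le2s\log(p/s)$, then $R\sim r\rho(p,s)$, the risk of $r$ responses alone. If $r=O(s)$ and $q\ge(2+c)s\log(p/s)$ for a fixed $c>0$, then $\liminf R/\{r\rho(p,s)\}>1$.*

Corollary 1 shows how far the expression $r(s+q)\log p$ can be reduced in a bound which is uniform over $\mathcal A$. If $r\le s\le p^{1-c}$ for a fixed $c>0$ and $q=O(s)$, only a constant factor can be gained. If $r\le s$ and $q\ge2s\log(p/s)$, the possible gain is exactly of order $\log p$. If $s=1$, it is at least of order $r$.

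The next theorem shows that the upper bound needs no prior choice of rank, and that the lower bound does not come from small singular values.

**Theorem 2** *Suppose Conditions 1-3 hold.*

*(i) The upper bound in (4.2) is attained by an estimator which depends on neither $r$ nor $s$.*

*(ii) Suppose also $s\to\infty$, and let $h_n$ be any positive sequence. The lower bound in (4.2) remains valid over the matrices in $\mathcal A$ of rank $r$ whose nonzero singular values exceed $h_n$ and lie within a factor two of each other.*

The assumption $r\to\infty$ cannot be dropped.

**Proposition 1** *If $r$ is fixed, $s\to\infty$, $p/s\to\infty$ and $q\sim2s\log(p/s)$, then $\liminf R/\Psi\ge1+1/r$.*

Finally, consider the criterion of Zou et al. (2021),

$$\|\mathbf Y_{\mathcal D}-\mathbf X\mathbf U\|^2+\|\mathbf Y_{\mathcal D^c}-\mathbf X\mathbf U\mathbf V^\top\|^2+\operatorname{pen}(\mathbf U,\mathcal D). \tag{4.3}$$

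It is minimised over sets $\mathcal D$ of $r$ columns, $p\times r$ matrices $\mathbf U$ of full rank, and $(q-r)\times r$ matrices $\mathbf V$. The estimate equals $\mathbf U$ on $\mathcal D$ and $\mathbf U\mathbf V^\top$ on $\mathcal D^c$. We allow any nonnegative, possibly data dependent, penalty which tends to zero as $\mathbf U\to\mathbf0$. This includes the lasso and adaptive lasso with any tuning.

**Proposition 2** *Suppose $\mathbf X^\top\mathbf X=n\mathbf I$, Condition 2 holds, $2r\le q\le p$ and $p\to\infty$. Let $\mathbf A\in\mathcal A$ have $r$ columns whose total squared norm is at most $\sigma^2/n$. Any estimate $\hat{\mathbf A}$ obtained by minimising (4.3) globally to within $\sigma^2$ satisfies*

$$\Pr\{\|\hat{\mathbf A}-\mathbf A\|^2\ge\sigma^2rp/(33n)\}\to1 .$$

Thus $r$ nearly null responses are enough to remove the benefit of sparsity. Under Condition 3 and $r\le s$, this error exceeds (1.1) by a factor of order at least $p/\max\{s\log(p/s),q\}$. There is no conflict with Theorem 1 of Zou et al. (2021), which concerns a local minimiser. We do not analyse their forward selection algorithm.

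# Appendix: proofs

Throughout, $C$ is an absolute constant, $\varepsilon\in(0,1/2]$, and $C_\varepsilon$ depends only on $\varepsilon$. Constants may change from line to line. A cone is a set closed under multiplication by positive scalars.

By the minimax theorem (Johnstone, 2019, Appendix A), $\mathcal R(\Theta)$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$. Hence it is the supremum of $\mathcal R$ over finite subsets of $\Theta$, and it is additive over products. For a cone, the minimax risk at noise variance $v$ is $v\mathcal R(\Theta)$.

We also use the standard splitting of Gaussian noise, as in Ma et al. (2020). Given $w=\mu+z$ and an independent standard Gaussian $g$, the vectors

$$w'=w+\sqrt{(1-\varepsilon)/\varepsilon}\,g,\qquad w''=w-\sqrt{\varepsilon/(1-\varepsilon)}\,g \tag{A.1}$$

are independent observations of $\mu$, with noise variances $1/\varepsilon$ and $1/(1-\varepsilon)$.

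We present six lemmas. The first is an area argument based on the identity of Guo et al. (2005).

**Lemma 1** *Let $\Theta$ be contained in a union of $N$ cones, each with $\mathcal R\le R_0$. Then*

$$\mathcal R(\Theta)\le2(1+\varepsilon)\log N+C_\varepsilon R_0, \tag{A.2}$$

$$\mathcal R(\Theta)\le(1+\varepsilon)R_0+C_\varepsilon\log N. \tag{A.3}$$

*Proof.* Draw $\mu$ from a finitely supported prior on $\Theta$, and let $\ell$ index the first cone containing $\mu$. Put $w_t=\sqrt t\,\mu+z$. Let $f(t)$ be the Bayes risk given $w_t$, and $f_0(t)$ the Bayes risk given $(w_t,\ell)$. Then $f$ is nonincreasing, $f_0\le f$ and $f_0(t)\le R_0/t$.

Guo et al. (2005) show that the mutual information satisfies $2I(\mu;w_1)=\int_0^1f(t)\,dt$. Applying this also conditionally on $\ell$, and subtracting, gives

$$\int_0^1\{f(t)-f_0(t)\}\,dt=2I(\ell;w_1)\le2\log N .$$

Restricting the integral to $[\delta,1]$ yields $(1-\delta)f(1)\le2\log N+R_0\log(1/\delta)$. Take the supremum over priors. A choice of $\delta$ near zero gives (A.2), and one near one gives (A.3). □

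Zhang and Kileel (2023) bound the entropy of polynomial images with an extra logarithm of the ambient dimension, which we cannot afford. We avoid it by combining the random separation argument of Dudley (1978) with a theorem of Warren (1968): $h\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(4eDh/d)^d$ strict sign patterns.

**Lemma 2** *Let $\mathcal P$ be the union of the images of $N$ polynomial maps, each of degree at most four in at most $d$ variables, where $d\ge1$. Put $\Xi(\mathcal P)=\sup_{0\ne v\in\mathcal P}|\langle z,v\rangle|/\|v\|$. Then $\mathbb E\,\Xi(\mathcal P)^2$ and $\mathcal R(\mathcal P)$ are both at most $C(d+\log N)$.*

*Proof.* Consider one map $F$. Take $K\ge2$ nonzero points of its image whose normalisations are at mutual distance at least $u\in(0,2]$. The hyperplane orthogonal to a standard Gaussian vector separates a given pair with probability at least $u/\pi$.

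Let $h=d+\lceil2\pi u^{-1}\log K\rceil$. The probability that $h$ independent hyperplanes leave some pair unseparated is at most $\binom K2e^{-hu/\pi}<1$. So there are vectors $g_1,\dots,g_h$ for which the polynomials $\langle g_i,F(\cdot)\rangle$ have at least $K$ strict sign patterns. With $x=d^{-1}\log K$, Warren's theorem gives

$$x\le\log\{16e(2+2\pi x/u)\}\le\log(32\pi e/u)+1+x/2 .$$

Thus $\log K\le2d\log(C/u)$. Dudley's entropy integral bounds the expectation of $\Xi$ for this image by $C\sqrt d$. Gaussian concentration and a union bound give $\Pr\{\Xi(\mathcal P)>C\sqrt d+t\}\le Ne^{-t^2/2}$, and the first assertion follows.

The least squares estimator over a finite subset of $\mathcal P$ containing $\mu$ satisfies $\|\hat\mu-\mu\|\le2\,\Xi(\mathcal P-\mu)$. Since $\mathcal P-\mu$ is a set of the same kind as $\mathcal P$, the second assertion follows. □

The next lemma shows that sparse vectors in any affine subspace of dimension $k$ are essentially no harder to estimate than sparse vectors in $\mathbb R^k$.

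**Lemma 3** *Let $L\subset\mathbb R^m$ be an affine subspace of dimension $k$. There is an estimator $\hat\mu$, based on $w=\mu+z$, such that for every $s$-sparse $\mu\in\mathbb R^m$,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\varphi(k,s)+2\varepsilon k+C_\varepsilon\operatorname{dist}(\mu,L)^2 .$$

*Proof.* The case $k=0$ is trivial. By continuity of $M$ and compactness of $[0,1]$, there is a finite family of rules with $b_\eta<\infty$, depending only on $\varepsilon$, which contains for each $\alpha$ a rule with $(1-\alpha)a_\eta+\alpha b_\eta\le M(\alpha)+\varepsilon$.

We claim that every rule in this family satisfies, for all real $x$ and $\beta$,

$$\mathbb E\{\eta(x+\beta+z_1)-x\}^2\le a_\eta+(b_\eta-a_\eta)\mathbb I(x\ne0)+\varepsilon+C_\varepsilon\beta^2. \tag{A.4}$$

By Minkowski's inequality, the left side is at most $(\sqrt{b_\eta}+|\beta|)^2$. This proves (A.4) for $x\ne0$. For $x=0$, the left side is a Gaussian convolution which is finite for every $\beta$, and hence continuous in $\beta$. It is therefore at most $a_\eta+\varepsilon$ on some interval $|\beta|\le\beta_0$. Outside that interval, it is at most $(1+\sqrt{b_\eta}/\beta_0)^2\beta^2$. This proves the claim.

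Choose the rule for $\alpha=\min(1,s/k)$. Let $\tilde w$ and $\tilde\mu$ be the projections of $w$ and $\mu$ on $L$. Then $\tilde w_i$ has law $N(\tilde\mu_i,h_i)$, where the leverages $h_i\in[0,1]$ sum to $k$. Set $\hat\mu_i=\sqrt{h_i}\,\eta(\tilde w_i/\sqrt{h_i})$ if $h_i>0$, and $\hat\mu_i=\tilde w_i$ otherwise.

Apply (A.4) with $x=\mu_i/\sqrt{h_i}$ and $\beta=(\tilde\mu_i-\mu_i)/\sqrt{h_i}$, multiply by $h_i$ and sum. This gives

$$\mathbb E\|\hat\mu-\mu\|^2\le ka_\eta+(b_\eta-a_\eta)\sum_{i:\,\mu_i\ne0}h_i+\varepsilon k+C_\varepsilon\|\tilde\mu-\mu\|^2 .$$

The remaining sum is at most $\min(k,s)=\alpha k$, and $b_\eta\ge a_\eta$. The lemma follows. □

For Lemmas 4 and 5, let $\theta\in(0,1)$, $r\le s/\theta$, $m=\lceil s/\theta\rceil<p$ and $0\le k\le r$. Put

$$\Lambda=\theta\log(e/\theta)\,qr+rs/\theta^2 .$$

Let $\mathcal F$ be the set of $r\times q$ matrices with at most $\theta qr$ nonzero entries. It is a union of at most $(e/\theta)^{\theta qr}\le e^\Lambda$ coordinate subspaces, each of dimension at most $\theta qr$. Note also that $r^2\le\Lambda$ and $mr\le2\Lambda$.

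**Lemma 4** *Let $\mathcal H_k$ be the cone of $m\times q$ matrices $\mathbf B$ with $s$-sparse columns such that $\operatorname{rank}(\mathbf B-\mathbf G\mathbf F)\le k$ for some $\mathbf G\in\mathbb R^{m\times r}$ and $\mathbf F\in\mathcal F$. Then*

$$\mathcal R(\mathcal H_k)\le q\varphi(k,s)+6\varepsilon qr+C_\varepsilon\Lambda .$$

*Proof.* It suffices to treat a finite subset of $\mathcal H_k$. For each member, fix $\mathbf K=\mathbf G\mathbf F$ and an orthogonal projection $\mathbf P$ of rank $k$ with $(\mathbf I-\mathbf P)(\mathbf B-\mathbf K)=\mathbf0$. This is possible since $k\le r\le m$.

Split the observation by (A.1) into $\mathbf W'=\mathbf B+\varepsilon^{-1/2}\mathbf Z$ and $\mathbf W''$, where $\mathbf Z$ is standard Gaussian. Let $(\hat{\mathbf P},\hat{\mathbf K})$ minimise $\|(\mathbf I-\mathbf P)(\mathbf W'-\mathbf K)\|$ over the finite list of pairs, and put $\boldsymbol\Delta=(\mathbf I-\hat{\mathbf P})(\mathbf B-\hat{\mathbf K})$. Comparison with the pair $(\mathbf P,\mathbf K)$ of the true $\mathbf B$ gives

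$$\|\boldsymbol\Delta\|^2\le2\varepsilon^{-1/2}|\langle\mathbf Z,\boldsymbol\Delta\rangle|+\varepsilon^{-1}\big(\|\hat{\mathbf P}\mathbf Z\|^2-\|\mathbf P\mathbf Z\|^2\big). \tag{A.5}$$

Consider the first term. The matrix $\boldsymbol\Delta$ belongs to

$$\mathcal P=\{(\mathbf I-\mathbf Q\mathbf Q^\top)(\mathbf B-\mathbf G\mathbf F):\ \mathbf Q\in\mathbb R^{m\times k},\ \mathbf G\in\mathbb R^{m\times r},\ \mathbf F\in\mathcal F\}.$$

This is a union of at most $e^\Lambda$ images of quartic maps in at most $5\Lambda$ variables. The first term is at most $\|\boldsymbol\Delta\|^2/2+2\varepsilon^{-1}\Xi(\mathcal P)^2$, and $\mathbb E\,\Xi(\mathcal P)^2\le C\Lambda$ by Lemma 2.

For the second term, the two projections have equal traces, so

$$\|\hat{\mathbf P}\mathbf Z\|^2-\|\mathbf P\mathbf Z\|^2=\operatorname{tr}\{(\hat{\mathbf P}-\mathbf P)(\mathbf Z\mathbf Z^\top-q\mathbf I)\}\le2k\|\mathbf Z\mathbf Z^\top-q\mathbf I\|_{\rm op}.$$

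The last norm has expectation at most $C(\sqrt{mq}+m)$ (Vershynin, 2018, Theorem 4.6.1). Also, $k(\sqrt{mq}+m)\le r(\theta q+2m/\theta)\le4\Lambda$. Thus (A.5) gives $\mathbb E\|\boldsymbol\Delta\|^2\le C\Lambda/\varepsilon$.

Let $L_j$ be the range of $\hat{\mathbf P}$ translated by the $j$th column of $\hat{\mathbf K}$. The squared distances from the columns of $\mathbf B$ to the corresponding $L_j$ sum to $\|\boldsymbol\Delta\|^2$. Conditionally on $\mathbf W'$, apply Lemma 3 to each column of $\mathbf W''$, after rescaling. The total risk is at most

$$\frac{q\{\varphi(k,s)+2\varepsilon k\}}{1-\varepsilon}+C_\varepsilon\Lambda .$$

Since $\varphi(k,s)\le k\le r$ and $\varepsilon\le1/2$, this proves the lemma. □

**Lemma 5** *Let $\mathcal L_k$ be the cone of $(p-m)\times q$ matrices of rank at most $r-k$ with $s$-sparse columns and at most $\theta q$ nonzero entries in each row. Then*

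$$\mathcal R(\mathcal L_k)\le2(1+\varepsilon)(r-k)s\log(p/s)+C_\varepsilon\Lambda .$$

*Proof.* We may assume $k<r$. For $\mathbf B\in\mathcal L_k$, form $\mathbf U$ from a basis chosen among its columns, padded with zeros to $r-k$ columns. Form $\mathbf F$ from a basis chosen among its rows, padded with zeros to $r$ rows. Then $\mathbf F\in\mathcal F$ and $\mathbf B=\mathbf U\mathbf N\mathbf F$, where $\mathbf N=\mathbf U^+\mathbf B\mathbf F^+$ and $+$ denotes the Moore-Penrose inverse.

There are at most $(ep/s)^{(r-k)s}e^\Lambda$ choices for the support of $\mathbf U$ and the coordinate subspace containing $\mathbf F$. For each choice, let $\mathbf N$ and the permitted entries of $\mathbf U$ and $\mathbf F$ vary freely. The products form a cone which is the image of a cubic map in at most $rs+r^2+\theta qr\le3\Lambda$ variables. By Lemma 2, its minimax risk is at most $C\Lambda$. Now apply (A.2), and use $rs\le\Lambda$. □

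The last lemma uses the method of Rónyai et al. (2001), applied to sparse low rank matrices by Alon et al. (2020). We keep a separate degree bound for each column.

**Lemma 6** *The number of distinct supports of matrices in $\mathcal A$ is at most*

$$\binom qr\binom ps^r\binom{r+s}s^{q-r}\binom{qs+rs}{rs}.$$

*Proof.* Fix $r$ column indices, and a set of $s$ rows for each. Consider the matrices in $\mathcal A$ whose chosen columns span the column space and are supported in the chosen sets. Every member of $\mathcal A$ arises from one of these $\binom qr\binom ps^r$ choices.

The chosen columns form a matrix $\mathbf U$ with $rs$ free entries. Each other column is $\mathbf Uv_j$ for some $v_j\in\mathbb R^r$. For each support $\Omega$ which occurs, let $f_\Omega$ be the product of the entries indexed by $\Omega$, viewed as a polynomial in $\mathbf U$ and the $v_j$. It has degree at most $qs$ in $\mathbf U$ and at most $s$ in each $v_j$. Such polynomials form a space of dimension $\binom{qs+rs}{rs}\binom{r+s}s^{q-r}$.

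At a parameter value with support $\Omega$, the polynomial $f_{\Omega'}$ is nonzero exactly when $\Omega'\subset\Omega$. Given a nontrivial linear combination of the $f_\Omega$, choose an inclusion-minimal $\Omega$ with nonzero coefficient and evaluate at such a value. Exactly one term is nonzero. The $f_\Omega$ are therefore linearly independent, and the bound follows. □

**Proof of Theorem 1**

*Lower bound.* Applying (2.2) along subsequences shows that $\rho(k,s)/\varphi(k,s)\to1$ as $k\to\infty$, uniformly in $s\ge1$. Let $k^*$ attain the maximum in (2.3), and put $k=\max(k^*,\lceil\sqrt r\rceil)$. By Section 3.1 and the monotonicity of $\varphi$,

$$R\ge\mathcal R\{\mathcal C_k(s)\}\ge\{1-o(1)\}\{\Psi-2\lceil\sqrt r\rceil s\log(p/s)\}.$$

Since $\Psi\ge2rs\log(p/s)$, the right side is $\{1-o(1)\}\Psi$.

For the upper bound, we may pass to subsequences and assume that $r/s$ is bounded or tends to infinity.

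*Upper bound when $r\le\gamma s$ for a constant $\gamma\ge1$.* Fix $\theta\in(0,1/\gamma)$. For large $n$, we have $m=\lceil s/\theta\rceil<p$. A matrix $\mathbf A\in\mathcal A$ has at most $qs$ nonzero entries, so some set $S$ of $m$ rows contains every row with more than $\theta q$ of them.

Write $\mathbf A^{S}$ and $\mathbf A^{S^c}$ for the two row blocks, and put $k=r-\operatorname{rank}(\mathbf A^{S^c})$. Then $\mathbf A^{S^c}\in\mathcal L_k$. Let $\mathbf F\in\mathcal F$ consist of a basis chosen among the rows of $\mathbf A^{S^c}$, padded with zeros, and let $\boldsymbol\Pi$ be the orthogonal projection on its row space. That space has dimension $r-k$ and lies in the row space of $\mathbf A$, so $\operatorname{rank}\{\mathbf A(\mathbf I-\boldsymbol\Pi)\}\le k$. Since $\mathbf A^S\boldsymbol\Pi=\mathbf G\mathbf F$ for some $\mathbf G$, we have $\mathbf A^S\in\mathcal H_k$.

Thus $\mathcal A$ is covered by $N=(r+1)\binom pm$ cones, each a copy of some $\mathcal H_k\times\mathcal L_k$ with permuted rows. By Lemmas 4 and 5 and $r\varphi(k,s)\le r^2\le\Lambda$, each has minimax risk at most $(1+\varepsilon)\Psi+6\varepsilon qr+C_\varepsilon\Lambda$.

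Condition 3 and $\Psi\ge2rs\log(p/s)$ give

$$rs=o(\Psi),\qquad\log N\le r+(2s/\theta)\log(ep/s)=o(\Psi).$$

Moreover, $\Psi\ge(q-r)\min(r,s)\ge(q-r)r/\gamma$, so $qr\le\{\gamma+o(1)\}\Psi$. It follows from (A.3) that

$$\limsup R/\Psi\le(1+\varepsilon)\{1+\varepsilon+6\gamma\varepsilon+C_\varepsilon\gamma\theta\log(e/\theta)\}.$$

Let $\theta\to0$, and then $\varepsilon\to0$.

*Upper bound when $r/s\to\infty$.* Put $H=rs\log(p/s)+(q-r)s\log(r/s)$. Since $p\ge r$, we have $qs=o(H)$. By (2.2),

$$\Psi\le2rs\log(p/s)+(q-r)\varphi(r,s)\sim2H .$$

Taking $k=\lceil\varepsilon r\rceil$ in (2.3) gives $\Psi\ge\{1-\varepsilon-o(1)\}2H$. Hence

$$\Psi\sim2H. \tag{A.6}$$

By Lemma 6, $\mathcal A$ is covered by at most $\exp(H+Cqs)$ coordinate subspaces of dimension at most $qs$. So (A.2) gives $R\le2(1+\varepsilon)H+C_\varepsilon qs$. This completes the proof of (4.1).

*The regression model.* The ordinary least squares estimator is sufficient for $\mathbf A$. Its columns are independent and Gaussian, with covariance $\sigma^2(\mathbf X^\top\mathbf X)^{-1}$. By adding independent Gaussian noise, we can turn it into a direct observation of $\mathbf A$ with noise variance $\sigma^2/(n\underline\kappa)$. In the same way, we can simulate it from a direct observation with noise variance $\sigma^2/(n\bar\kappa)$. As $\mathcal A$ is a cone, (4.2) follows. □

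**Proof of Corollary 1**

If $r\le s$, then $\varphi(k,s)=k$ for $k\le r$, so $\Psi=r\max\{2s\log(p/s),q-r\}$. Since $r=o\{s\log(p/s)\}$, part (i) follows. Part (ii) follows from (A.6).

For (iii), the bound $\varphi(k,s)\le k$ shows that $k=0$ attains the maximum when $q-r\le2s\log(p/s)$. For the last assertion, take $k=\min(r,s)$ to obtain

$$\Psi\ge2rs\log(p/s)+\min(r,s)\{cs\log(p/s)-r\}.$$

When $r=O(s)$, the second term is eventually at least a fixed positive multiple of the first. □

**Proof of Theorem 2**

By the last step in the proof of Theorem 1, it suffices to treat direct observations with unit noise. In (ii), the rescaling only changes $h_n$.

(i) Use (A.1) with $\varepsilon=\min\{1/2,(\log p)^{-1/4}\}$. For each admissible pair $j=(r',s')$, let $R_j$ be the corresponding value of $R$. Compute from $\mathbf W''$ an estimator $\hat{\mathbf A}_j$ whose maximum risk over that class is at most $R_j/(1-\varepsilon)+1$. Put $t_j=8\log(r's')$, and let $\hat\jmath$ minimise $\|\mathbf W'-\hat{\mathbf A}_j\|^2+\varepsilon^{-2}t_j$.

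Write $d_j=\|\hat{\mathbf A}_j-\mathbf A\|$. Up to a term free of $j$, the criterion equals $d_j^2-2\varepsilon^{-1/2}\xi_jd_j+\varepsilon^{-2}t_j$, where each $\xi_j$ is standard normal given $\mathbf W''$. The middle term is at most $\varepsilon d_j^2+\varepsilon^{-2}\xi_j^2$ in absolute value. For $j=(r,s)$, we obtain

$$(1-\varepsilon)d_{\hat\jmath}^2\le(1+\varepsilon)d_j^2+\varepsilon^{-2}\Big\{\xi_j^2+t_j+\sum_i(\xi_i^2-t_i)_+\Big\}.$$

The sum has expectation at most $4\sum_{r',s'}(r's')^{-4}\le C$. Hence

$$\mathbb Ed_{\hat\jmath}^2\le(1+C\varepsilon)R+C\varepsilon^{-2}\log(ers).$$

Finally, $\log(ers)/\Psi\le\log(es)/\{2s\log(p/s)\}\le C/\log p$ for large $n$, as is seen by treating $s\le\sqrt p$ and $s>\sqrt p$ separately. The remainder is therefore $o(\Psi)$.

(ii) Let $\mathbf J$ be the $p\times q$ matrix with ones in its first $r$ diagonal positions and zeros elsewhere. For a finite set $\Theta_0\subset\mathcal C_k(s-1)$, the translate $t\mathbf J+\Theta_0$ lies in $\mathcal C_k(s)$ and has the same minimax risk. For large $t$, its members have rank $r$ and satisfy both singular value restrictions. The restricted minimax risk is thus at least $\max_k\mathcal R\{\mathcal C_k(s-1)\}$.

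By concavity of $M$, replacing $s$ by $s-1$ multiplies $\Psi$ by at least $1-1/s$. Theorem 1 completes the proof. □

**Proof of Proposition 1**

Let $\mathbf V\in\mathbb R^{r\times(q-r)}$ be arbitrary. Let $\mathbf U\in\mathbb R^{(p-r)\times r}$ have an $(s-r)$-sparse first column and all other columns zero. The matrix

$$\mathbf A_t=\begin{pmatrix}t\mathbf I_r&\mathbf V\\ \mathbf U&\mathbf U\mathbf V/t\end{pmatrix}$$

has rank $r$ and at most $s$ nonzero rows, so it lies in $\mathcal A$. As $t\to\infty$, $\mathbf A_t-t\mathbf J$ converges to the matrix with off-diagonal blocks $\mathbf U$ and $\mathbf V$ and zero diagonal blocks. The Bayes risk of a finitely supported prior is invariant under translation and continuous in the positions of its atoms. Therefore

$$R\ge\rho(p-r,s-r)+r(q-r)\sim(r+1)q,$$

whereas $\Psi\sim rq$. □

**Proof of Proposition 2**

Multiply the coefficients by $\sqrt n/\sigma$ and divide (4.3) by $\sigma^2$. Up to an additive constant, the residual sum of squares becomes $\|\mathbf W-\hat{\mathbf A}\|^2$, where $\mathbf W=\mathbf A+\mathbf Z$ and $\mathbf Z$ is standard Gaussian. There is a set $\mathcal D$ of $r$ columns with $\|\mathbf A_{\mathcal D}\|\le1$.

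Choose a nonrandom $(q-r)\times r$ matrix $\mathbf Q$ with orthonormal columns whose span contains the rows of $\mathbf A_{\mathcal D^c}$. Take $\mathbf U=t\mathbf W_{\mathcal D^c}\mathbf Q$, which has full rank almost surely, and $\mathbf V=\mathbf Q/t$. As $t\to0$, the penalty vanishes and the criterion tends to

$$\|\mathbf Z\|^2+2\langle\mathbf A_{\mathcal D},\mathbf Z_{\mathcal D}\rangle+\|\mathbf A_{\mathcal D}\|^2-\|\mathbf Z_{\mathcal D^c}\mathbf Q\|^2=\|\mathbf Z\|^2-rp\{1+o_p(1)\},$$

since $\|\mathbf Z_{\mathcal D^c}\mathbf Q\|^2$ has a $\chi^2_{rp}$ distribution.

The penalty is nonnegative, so $\boldsymbol\Delta=\hat{\mathbf A}-\mathbf A$ satisfies $2\langle\mathbf Z,\boldsymbol\Delta\rangle\ge rp\{1+o_p(1)\}$. On the other hand, $\operatorname{rank}(\boldsymbol\Delta)\le2r$ and $\|\mathbf Z\|_{\rm op}\le\{2+o_p(1)\}\sqrt p$, so

$$\langle\mathbf Z,\boldsymbol\Delta\rangle\le\{2+o_p(1)\}\sqrt{2rp}\,\|\boldsymbol\Delta\| .$$

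Together these give $\|\boldsymbol\Delta\|^2\ge\{1+o_p(1)\}rp/32$. Undoing the scaling proves the proposition. □
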